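# FINDING THE MOST IMPORTANT SUBCLASS IN FIXED DIMENSION: A TWO-WAY SUBCLASS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**—A subclass is a maximal set of positive samples whose bounding hyper-rectangle contains no negative sample. For every fixed $d$, a deterministic algorithm is given that finds a largest subclass among $N$ samples in $\mathbf R^d$ in time $\tilde O(N^{(3d+1)/4})$. For $d\ge3$, the previous bound for this maximum box problem was $\tilde O(N^d)$. The algorithm accepts any monotone importance given as a polynomial of size $O(N)$, and produces any fixed number of subclasses in order of importance within the same bound. Under the combinatorial clique hypothesis, no combinatorial algorithm for this general problem has an exponent below $3d/4$ when $d\ge4$ is even. When importance is simply size, the corresponding lower bound obtained is $5d/8$, for $d\ge8$ divisible by four.

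Subclass method  Maximum box problem  Hyper-rectangles  Multiple-instance learning  Fine-grained complexity

## 1. INTRODUCTION

The subclass method[1,2] describes a class by hyper-rectangles that contain many of its samples and none from other classes. Since there are too many subclasses to list, Kudo, Yanagi and Shimbo[2] generated them from random permutations. One of their measures of success was whether the largest subclass appeared, and they ended by asking for a method that generates subclasses in order of importance.

Finding the largest subclass is known in data analysis as the *maximum box problem*, and in computational geometry as the *bichromatic rectangle problem*. It is NP-hard when the dimension $d$ is part of the input,[3] and W[1]-hard with parameter $d$.[4] For $N$ samples it takes nearly linear time in the plane.[5] For fixed $d\ge3$, the best bound we know of is $\tilde O(N^d)$, due to Backer and Keil.[5] Throughout, $d$ is fixed and $\tilde O$ hides powers of $\log N$. That bound comes from listing the maximal empty hyper-rectangles, of which there can be $\Theta(N^d)$.[5,6]

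For a different objective, the volume, Chan[7] obtained the exponent $(5d+2)/6$, and $5/2+\varepsilon$ when $d=3$. For points with signed weights and no emptiness condition, Backurs, Dikkala and Tzamos[8] gave evidence that the exponent $d$ cannot be lowered. Two questions remain: (1) whether the best subclass can be found polynomially faster than by listing, and (2) how much faster.

This paper answers the first question for every $d\ge3$. With $m$ negative samples and input size $N$, the most important subclass is found in time

$$\tilde O\big(N+m^{d/2}N^{(d+1)/4}\big)\le\tilde O\big(N^{(3d+1)/4}\big)$$

for any monotone polynomial importance. The $K$th subclass costs a further factor $K^{2d}$. For this family of importance functions and even $d\ge4$, the second question is answered up to a factor $N^{1/4+o(1)}$, for combinatorial algorithms under the combinatorial clique hypothesis. For size alone a gap remains between the coefficients $5/8$ and $3/4$ of $d$.

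## 2. SUBCLASS PROBLEMS

Let $S^+,S^-\subseteq\mathbf R^d$ be disjoint sets of $n\ge1$ positive and $m\ge1$ negative samples. Write $\mathrm{Rect}(X)$ for the smallest closed axis-parallel hyper-rectangle containing $X$. A set $X\subseteq S^+$ is *exclusive* if $\mathrm{Rect}(X)\cap S^-=\emptyset$. A *subclass* is a maximal exclusive set.

An *importance* is a function

$$w(X)=\sum_{E\in\mathcal E,\ E\subseteq X}w_E$$

that is monotone under inclusion. Here $\mathcal E$ is a given list of nonempty subsets of $S^+$, and the coefficients may have either sign. The size $|X|$ is one example. Another comes from multiple-instance learning,[9] where positive samples are grouped into *bags* with nonnegative weights and $w(X)$ is the weight of the bags that meet $X$. By inclusion–exclusion, a bag of bounded size contributes $O(1)$ terms.

**Definition**

The problem **BEST-SC**$(d)$ is the following.

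INSTANCE: $S^+$, $S^-$ and $w$, of total size $N=n+m+\sum_{E\in\mathcal E}|E|$.

ANSWER: A subclass of maximum importance.

We first pass to ranks. Put $D=2d$, $M=n+m$ and $Q=\{0,\dots,M\}^D$. Map each sample $x$ to $(x_1,-x_1,\dots,x_d,-x_d)$. In each of these $D$ coordinates, rank the samples from $1$ to $M$ in increasing order, putting negative samples first in a tie. Let $\rho(x)$ be the vector of ranks, and let $\rho(X)$ be the coordinatewise maximum of $\rho$ over $X$. Define

$$Y=\{\rho(y):y\in S^-\}\cup\{(M+1)\mathbf e_i:1\le i\le D\},$$
$$Z=\{\rho(x):x\in S^+\}\cup\{\rho(E):E\in\mathcal E\},$$

where $\mathbf e_i$ is the $i$th unit vector. In any coordinate, at most $D$ points of $Y$ share a value.

Vectors are compared coordinatewise. A point $q\in Q$ is *free* if no $y\in Y$ satisfies $y\le q$. A maximal free point is a *corner*. Put $X(q)=\{x\in S^+:\rho(x)\le q\}$.

**Proposition 1.** If $q$ is free, then $X(q)$ is exclusive. Every subclass $X$ satisfies $X=X(\rho(X))=X(q)$ for some corner $q$.

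*Proof.* By the rule for ties, a negative sample $y$ lies in the hyper-rectangle of a nonempty set $X\subseteq S^+$ exactly when $\rho(y)\le\rho(X)$. This gives the first statement. If $X$ is a subclass, then $\rho(X)$ is free and lies below a corner $q$. The exclusive sets $X\subseteq X(\rho(X))\subseteq X(q)$ are equal by maximality. □

Arithmetic operations have unit cost. We use the standard dominance structure:[10] for $O(N)$ weighted points in fixed dimension, after $\tilde O(N)$ preprocessing, the total weight of the points below a query point can be found in time $\tilde O(1)$.

To *raise* a coordinate of a free point is to increase it as far as possible while keeping the point free. By binary search, this takes time $\tilde O(1)$.

## 3. A TWO-WAY ALGORITHM

The algorithm covers the corners by sets on which optimization is easy. A *block* is a subset of $Q$ that, after a permutation of coordinates, has the form

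$$\{u\}\times C_1\times\dots\times C_p,\qquad 0\le p\le d,$$

with the following property: for every $z\in Y\cup Z$, the truth of $z\le q$ on the block depends on at most one of the factors $C_1,\dots,C_p$. The *size* of the block is $1+|C_1|+\dots+|C_p|$. A single point is a block of size one.

### 3.1. *Types of corners*

Fix a corner $q$ and put $s=\lceil\sqrt N\rceil$. By maximality, we can choose for each coordinate $i$ a *blocker* $y^i\in Y$ with

$$y^i_i=q_i+1,\qquad y^i_k\le q_k\quad(k\ne i).$$

For $i\ne k$, say that $i$ is *near* $k$ if $q_k-y^i_k\le s$. This relation need not be symmetric.

The next procedure serves only to classify $q$. It removes the coordinates from a set $U$, initially $\{1,\dots,D\}$, and defines a vector $v$. Each coordinate becomes a *leader* or a *follower*.

A *move at* $j\in U$ does the following. Choose $i\in U\setminus\{j\}$ with $y^i_j$ largest. Remove $i$ as a leader, setting $v_i=y^i_i-1=q_i$. Then remove $j$ as a follower, setting $v_j=y^i_j$.

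**Elimination procedure**

While $|U|\ge2$, perform a round. Choose $j\in U$ so that some member of $U$ is near $j$; if this is impossible, choose any $j\in U$. Make a move at $j$, and let $i$ be its leader. With $U$ now updated, distinguish three cases.

(1) If $i$ is near no member of $U$, the round ends. It is called a *pair*.

(2) Otherwise choose $k\in U$ such that $i$ is near $k$. If no member of $U$ is near $k$, remove $k$ as a follower with $v_k=y^i_k$. The round is a *triple*.

(3) If some member of $U$ is near this $k$, make a move at $k$ instead. The round is a *quadruple*.

If one coordinate $j$ is left at the end, remove it as a follower with $v_j=0$. It is called the *spare*.

The procedure ensures that $v\le q$ and

$$y^l_k\le v_k\quad\text{whenever $l$ is removed after $k$.}\tag{1}$$

For a leader $k$, this holds because $v_k=q_k$. For the follower of a move, it holds by the choice of the leader. In case (2), it follows from $y^l_k<q_k-s\le y^i_k$.

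In a triple or quadruple, some member of $U$ was near another at the start of the round. Hence the leader of the first move is near its follower. The same is true of the second move of a quadruple. Together with the choice of $k$ in case (2), this gives

$$q_k-s\le v_k\le q_k\quad\text{for every $k$ in a triple or quadruple.}\tag{2}$$

**Proposition 2.** Let $J$ be a set of followers. Suppose that $u\in Q$ satisfies $u\le q$, that $u_j=v_j$ for $j\in J$, and that $y^j_k\le u_k$ for $j\in J$ and $k\notin J$. Raising the coordinates in $J$ in reverse order of removal makes $u_j=q_j$ for all $j\in J$.

*Proof.* Consider the turn of $j$. By induction, the members of $J$ removed after $j$ already have their values in $q$. Each member $k$ removed before $j$ has value $v_k\ge y^j_k$, by (1). Thus $y^j_k\le u_k$ for all $k\ne j$, and $y^j$ prevents $u_j$ from exceeding $q_j$. The value $q_j$ is reached, because every point of $Q$ below $q$ is free. □

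A *dyadic interval* is a set of integers of the form $[a2^b,(a+1)2^b)$ with $a,b\ge0$ and $2^b\le M+1$. Each set $\{0,\dots,t\}$ with $t\le M$ splits into $O(\log N)$ maximal dyadic intervals. For a set $R$ of coordinates and a product $T=\prod_{k\in R}I_k$ of dyadic intervals, put

$$Y(T)=\{y\in Y:y_k\in I_k\text{ for all }k\in R\}.$$

When $R$ is empty, $Y(T)=Y$. Each point belongs to $\tilde O(1)$ such lists, so all nonempty lists can be built in time $\tilde O(m)$. For the same reason,

$$\text{at most $\tilde O(m/r)$ products $T$ have $|Y(T)|\ge r$.}\tag{3}$$

Consider a pair with leader $i$, and let $R$ consist of the coordinates removed in earlier rounds. By (1), for each $k\in R$ one maximal dyadic interval $I_k$ of $\{0,\dots,v_k\}$ contains $y^i_k$. Their product $T$ is the *trace* of the pair. Its *load* is the power of two $r$ with $r\le|Y(T)|<2r$.

The *type* of $q$ records the order of removal, the division into rounds, and the loads of the pairs. There are $\tilde O(1)$ possible types.

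The *seed* of $q$ is the list of blockers of the leaders of its triples and quadruples. It determines $v$ on all coordinates of those rounds. A triple allows $O(m)$ choices. A quadruple allows $O(ms)$, because its two blockers differ by at most $s$ in coordinate $k$. For a type with $b$ triples and $c$ quadruples, the possible seeds can therefore be enumerated in time $\tilde O(H)$, where

$$H=m^b(ms)^c.$$

### 3.2. *Two searches*

Either of the following procedures covers all corners of a given type. Each branches over the indicated choices. A branch is abandoned if a point to be raised is not a free point of $Q$.

**Procedure LIST**

Choose a seed. Visit the pairs in order of removal. At a pair $(i,j)$ of load $r$, the values $v_k$ are known for all $k\in R$. Choose a maximal dyadic interval of each $\{0,\dots,v_k\}$ so that their product $T$ has $|Y(T)|<2r$. Choose $y\in Y(T)$, and set $v_i=y_i-1$ and $v_j=y_j$.

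Finally set the spare, if any, to zero, raise all followers in reverse order of removal, and output the resulting point.

**Procedure CUT**

Choose a seed, and set $u_k=v_k$ on the triples and quadruples. Let $J$ be the set of followers of these rounds, and initialize

$$A=\{y\in Y:v_j<y_j\le v_j+s+1\text{ for some }j\in J\}.$$

Visit the spare, if any, and then the pairs in reverse order of removal. At each visit do the following.

(a) *Form a chain.* For the spare, the chain is $0,1,\dots,M$. For a pair $(i,j)$ of load $r$, let $R$ and $R'$ be the coordinates removed before and after it. Note that $u$ is already defined on $R'$. Choose any dyadic product $T$ on $R$ with $|Y(T)|\ge r$, and put

$$Y'=\{y\in Y(T):y_k\le u_k\text{ for all }k\in R'\},$$
$$\psi(t)=\min\big(\{y_i:y\in Y',\ y_j\le t\}\cup\{M+1\}\big)-1.$$

The chain consists of the points $(\psi(t),t)$ in coordinates $(i,j)$, for $0\le t\le M$ with $\psi(t)\ge0$. Both coordinates are monotone along it.

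(b) *Cut the chain.* Two consecutive elements form a *gap*. A point $z\in Y\cup Z$ is *attached* to a gap if, for some coordinate $k$ of the chain, exactly one end of the gap has $k$th coordinate at least $z_k$. By monotonicity, each point is attached to at most two gaps.

The weight of a gap is the $\ell_1$ distance between its ends plus the number of points attached to it. Scan the chain, cutting at a gap whenever keeping it would bring the weight of the current piece above $s$. Cut also at every gap to which a member of $A$ is attached.

(c) *Choose a piece* $C$. On the coordinates of the chain, define $u$ as the coordinatewise minimum of $C$. Add to $A$ all points attached to gaps inside $C$.

After the last visit, raise the coordinates $J$ of $u$ in reverse order of removal. Output the product of the chosen pieces, with all other coordinates fixed at their values in $u$.

**Proposition 3.** Each procedure outputs blocks that cover all corners of the given type.

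*Proof.* LIST outputs single points. In CUT, a point attached to a gap inside a chosen piece enters $A$, and so is attached to no gap inside a later piece. Its comparisons therefore vary on at most one factor. Hence all outputs are blocks.

Let $q$ be a corner of the given type. One branch of LIST chooses the seed of $q$, its traces, and the blockers of the leaders of its pairs. This branch computes $v$. It outputs $q$ by Proposition 2, applied to $u=v$ and the set of all followers.

In CUT, choose the seed and traces of $q$. We show inductively that each chain contains the projection of $q$, and we choose the piece containing it. A piece has weight at most $s$, so this choice and (2) maintain

$$q_k-s\le u_k\le q_k\tag{4}$$

wherever $u$ is defined. The claim is clear for the spare.

For a pair $(i,j)$, the leader $i$ is near no $k\in R'$. Thus $y^i_k<q_k-s\le u_k$ for all such $k$, and $y^i\in Y'$. Moreover, every $y\in Y'$ has $y_k\le v_k\le q_k$ on $R$, and $y_k\le u_k\le q_k$ on $R'$. Since $q$ is free, every such $y$ with $y_j\le q_j$ has $y_i\ge q_i+1$. The blocker $y^i$ gives equality. Hence $\psi(q_j)=q_i$, as claimed.

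It remains to check the final raising. By (2), every $y^j$ with $j\in J$ belongs to $A$ from the start. Its comparisons are therefore constant on each chosen piece. They hold at $q$, so $y^j_k\le u_k$ for every coordinate $k$ of a piece. The other coordinates outside $J$ are leaders of triples and quadruples, where $u_k=q_k$. By (4) and Proposition 2, raising gives $u_j=q_j$ on $J$. The output block contains $q$. □

Small loads favour LIST, and large loads favour CUT. The algorithm in Fig. 1 makes the choice separately for each type.

```
procedure TWO-WAY(Y, Z)
begin
(1)  build the dominance structure for Y and the lists Y(T);
(2)  for each possible type do
(3)     if bound (5) is at most bound (6) then LIST
(4)     else CUT
end;
```

Fig. 1. The two-way subclass method. The bounds are given in Section 4.

Several ingredients have precedents. Cutting adaptively into about $\sqrt N$ parts until the variables separate is the idea of Overmars and Yap,[11] and Chan[7] also combines spatial subdivision with staircase constraints. That $d$ blockers can describe a corner in $2d$ coordinates is the phenomenon behind the $O(m^d)$ bound of reference (6). Taking the better of two opposite directions recalls Seidel's proof of the asymptotic upper bound theorem.[12] The step specific to this algorithm is that the same load measures the cost of one search and the saving of the other.

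## 4. PERFORMANCE OF THE TWO-WAY ALGORITHM

### 4.1. *Total size of the blocks*

**Theorem 1.** TWO-WAY covers all corners by blocks of total size $\tilde O(m^{d/2}N^{(d+1)/4})$. It runs in time $\tilde O(N+m^{d/2}N^{(d+1)/4})$.

*Proof.* Coverage is Proposition 3. Fix a type with $a$ pairs of loads $r_1,\dots,r_a$, with $b$ triples, $c$ quadruples and $e\in\{0,1\}$ spares. Then

$$2a+3b+4c+e=2d.$$

At a pair of load $r$, LIST has $\tilde O(r)$ choices. Up to logarithmic factors, its time and output size are at most

$$H\,r_1\cdots r_a.\tag{5}$$

In CUT, the set $A$ starts with $O(s)$ points and gains at most $s$ at each visit. The total weight of a chain is $O(N)$. Each cut made by the scan can be charged to the preceding piece together with the cut gap, whose joint weight exceeds $s$. Hence each chain has $O(s)$ pieces. By (3), the number of output blocks is $\tilde O(F)$, where

$$F=H\,s^e\prod_{\nu=1}^a\frac{ms}{r_\nu}.$$

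Each block has size $O(s)$. Since every load is $O(m)$, the number of chains formed is $\tilde O(F/s)$, and each takes time $\tilde O(N)=\tilde O(s^2)$. Initializing $A$ takes time $\tilde O(s)$ per seed. Up to logarithmic factors, the time and output size of CUT are therefore at most

$$H\,s^{e+1}\frac{(ms)^a}{r_1\cdots r_a}.\tag{6}$$

The loads cancel in the product of (5) and (6), which is

$$m^{2b}s^e\,(ms)^{a+2c}\,s.$$

By parity, $b\ge e$. Also $m^2\le(ms)^{3/2}$, since $m\le s^2$, and $m^2s\le(ms)^2$. Consequently

$$m^{2b}s^e=(m^2)^{b-e}(m^2s)^e\le(ms)^{(3b+e)/2}.$$

The product is thus at most $(ms)^ds$. The smaller of (5) and (6) is at most

$$(ms)^{d/2}s^{1/2}=O(m^{d/2}N^{(d+1)/4}).$$

Summing over the $\tilde O(1)$ types proves the theorem. □

### 4.2. *Generation in order of importance*

**Theorem 2.** For fixed $d$ and any importance $w$, the subclasses can be generated deterministically, without repetition and in nonincreasing order of importance. The $K$th one is obtained in additional time

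$$\tilde O\big(K^{2d}\,(N+m^{d/2}N^{(d+1)/4})\big).$$

*Proof.* Suppose that $X_1,\dots,X_{K-1}$ have been generated. Consider the at most $K^D$ vectors $\tau$ with

$$\tau_l\in\{0,\rho(X_1)_l,\dots,\rho(X_{K-1})_l\}\qquad(1\le l\le D).$$

Call $\tau$ *admissible* if for every $t<K$ there is an $l$ with $\tau_l\ge\rho(X_t)_l$. A set $X$ *passes* $\tau$ if for every $l$ it contains a sample $x$ with $\rho(x)_l>\tau_l$.

A set passing an admissible vector lies in no $X_t$. Conversely, let $X$ be a subclass not yet generated. By Proposition 1, $\rho(X)\not\le\rho(X_t)$ for every $t<K$. Take $\tau_l$ to be the largest allowed value strictly below $\rho(X)_l$. Then $\tau$ is admissible and $X$ passes it.

For each admissible $\tau$ and each block of Theorem 1, we maximize $w(X(q))$ over the free points $q$ of the block for which $X(q)$ passes $\tau$. This involves the functions

$$f(q)=\sum_{E\in\mathcal E}w_E\,[\rho(E)\le q],\qquad g_0(q)=\sum_{y\in Y}[y\le q],$$
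$$g_l(q)=\sum_{x\in S^+,\ \rho(x)_l>\tau_l}[\rho(x)\le q]\qquad(1\le l\le D),$$

where brackets denote indicators. We must maximize $f$ subject to $g_0=0$ and $g_1,\dots,g_D>0$.

On a block, each function is a constant plus one term for each factor. These terms can be tabulated by fixing a point of the block and varying one factor at a time. This takes $O(1)$ dominance queries per unit of size.

Normalize each term of $g_0,\dots,g_D$ to have minimum zero. The constants are then the minima of these functions, so they are nonnegative. Now $g_0=0$ means that its constant and all its terms vanish. Likewise, $g_l>0$ means that its constant or one of its terms is positive. For each $l\ge1$, try every possibility for which one is positive. There are at most $(d+1)^D$ combinations. In each, the conditions apply to the factors separately, and $f$ is maximized factor by factor.

If no feasible point is found, no subclass remains. Otherwise take the best point $q$ found over all $\tau$ and all blocks. Extend $X(q)$ to a subclass as in the basic procedure of reference (2): scan the positive samples and add each one that preserves exclusiveness. This takes time $\tilde O(N)$.

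The resulting subclass is new, and by monotonicity its importance is at least $f(q)$. Every remaining subclass is $X(q')$ for a corner $q'$, which was feasible for some $\tau$ and some block. Its importance is therefore at most $f(q)$. The time bound follows from Theorem 1. □

**Corollary 1.** For fixed $d$, **BEST-SC**$(d)$ is solvable in time $\tilde O(N^{(3d+1)/4})$. This includes the maximum box problem, its version with nonnegative weights, and its multiple-instance version with bags of bounded size.

## 5. HARD INSTANCES

Write $[g]=\{0,\dots,g-1\}$. In the *weighted $\kappa$-clique problem* we are given a symmetric function $\omega:[g]^2\to\{0,\dots,W\}$, where $W\ge1$, and seek

$$\omega^*=\max_{v_1,\dots,v_\kappa\in[g]}\ \sum_{i<j}\omega(v_i,v_j).$$

We extend $\omega$ by zero outside $[g]^2$. For the adjacency matrix of a graph, $\omega^*=\binom\kappa2$ exactly when the graph has a $\kappa$-clique.

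The *combinatorial clique hypothesis*[13] says that, for fixed $\kappa\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $\kappa$-clique in time $O(g^{\kappa-\varepsilon})$. "Combinatorial" is the customary informal term for algorithms that avoid fast matrix multiplication and its relatives, as TWO-WAY does. The reductions below are themselves unconditional.

As in references (4) and (8), vertices are encoded by the sides of a hyper-rectangle. In this section, a hyper-rectangle containing the origin is described by its vector $q$ of extents along the $2d$ half-axes. A nonnegative vector $p$ whose support contains no two opposite half-axes represents a point of $\mathbf R^d$. That point lies in the hyper-rectangle exactly when $p\le q$. Call an integer vector $q\ge0$ *free* if its hyper-rectangle contains no negative sample.

Taking second differences shows that any function $\phi(u,u')$ on two finite initial segments of the nonnegative integers, with values in $\{0,\dots,W\}$, has an expansion

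$$\phi(u,u')=\sum_{\alpha,\beta\ge0}c_{\alpha\beta}[u\ge\alpha][u'\ge\beta],\qquad c_{\alpha\beta}\in\mathbf Z,\quad|c_{\alpha\beta}|\le2W.\tag{7}$$

Known additive constants in an objective will be ignored.

### 5.1. *Weighted bags of two samples*

**Theorem 3.** Let $d=2t\ge4$, $\kappa=3t$ and $1\le h\le g$. The weighted $\kappa$-clique problem reduces to $\lceil g/h\rceil^t$ instances of **BEST-SC**$(d)$ with $N=O(g^2)$ and $m=\Theta(gh)$, each built in time $\tilde O(g^2)$. Their importance is given by bags of at most two samples, with nonnegative integer weights polynomial in $g$ and $W$.

*Proof.* Divide the half-axes into groups $(\xi_\nu,\xi'_\nu,\eta_\nu,\eta'_\nu)$, with $\nu$ taken modulo $t$. Make $\eta_\nu$ opposite to $\xi_{\nu+1}$, and $\eta'_\nu$ opposite to $\xi'_{\nu+1}$. Since $t\ge2$, no group contains opposite half-axes. We use the same letters for the extents.

In each group place the negative samples

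$$(0,0,g,0),\qquad(0,0,0,g),\qquad(g\alpha,\ g(h-\alpha),\ 0,\ 0)\quad(0\le\alpha\le h),$$

and, for $\alpha\in[h]$ and $\beta\in[g]$,

$$(g\alpha+\beta,\ g(h-1-\alpha),\ g-\beta,\ 0),\qquad(g\alpha,\ g(h-1-\alpha)+\beta,\ 0,\ g-\beta).$$

Write $\xi=ga+b$ and $\xi'=ga'+b'$ with $b,b'\in[g]$. Avoiding the samples in the first display means that $\eta,\eta'\le g-1$ and $a+a'\le h-1$. Given this, a sample in the second display can be contained only if $a=\alpha$ and $a'=h-1-\alpha$. Avoiding these samples therefore means that

$$b+\eta\le g-1\quad\text{and}\quad b'+\eta'\le g-1\qquad\text{whenever }a+a'=h-1.$$

Call a free vector *tight* if $a+a'=h-1$ and $b+\eta=b'+\eta'=g-1$ in every group. Let $B(q)$ be the sum over the groups of

$$2g(a+a')+b+b'+\eta+\eta'.$$

When $a+a'=h-1$, this expression is at most $2gh-2$, with equality exactly in the tight case. When $a+a'\le h-2$, it is at most $2gh-4$. Thus $B$ attains its maximum over the free vectors exactly at the tight ones. Since $2ga+b=\xi+g\lfloor\xi/g\rfloor$, the function $B$ is a sum of one-variable threshold indicators. Every positive threshold in the allowed ranges has coefficient at least one.

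Choose an offset $o_\nu\in\{0,h,2h,\dots\}\cap[g]$ for each group. A tight vector encodes the $3t$ vertices $o_\nu+a_\nu$, $\eta_\nu$ and $\eta'_\nu$, which vary independently. The digit $a$ can be read in two ways, as $\lfloor\xi/g\rfloor$ or as $h-1-\lfloor\xi'/g\rfloor$. Hence any two of the vertices can be read from two half-axes that are not opposite.

Fix such a reading for every two vertices, and let $\Phi(q)$ be the sum of the resulting values of $\omega$. Put

$$f=\Lambda B+\Phi,\qquad\Lambda=2\kappa^2gW.$$

As $0\le\Phi<\Lambda$, the maximum of $f$ over the free vectors occurs at a tight one. It determines the best clique weight for these offsets.

Expand each summand of $\Phi$ by (7), using the digits $a,a'$ and the extents $\eta,\eta'$ as variables. There are $O(g^2)$ terms, and every indicator is a threshold on an extent. Replace each product with a negative coefficient by means of

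$$-[u\ge\alpha][u'\ge\beta]=[u\ge\alpha\text{ or }u'\ge\beta]-[u\ge\alpha]-[u'\ge\beta].$$

The total negative contribution to any one-variable indicator is at most $\binom\kappa2\cdot g\cdot2W\le\Lambda$. Hence all nonconstant terms of $f$ now have nonnegative coefficients. A single indicator or a product is a bag of one sample. A disjunction is a bag of two samples. Positive samples that coincide with negative ones are never contained and can be deleted.

Finally add the origin as a bag heavier than all others together. An optimal subclass contains it, so its hyper-rectangle is given by a free vector. Conversely, every free vector gives an exclusive set. The maximum importance is therefore $\max f$ plus a known constant. Trying all offsets yields $\omega^*$. □

**Corollary 2.** Assume the combinatorial clique hypothesis, and let $d\ge4$ be even and $\varepsilon>0$. No combinatorial algorithm solves **BEST-SC**$(d)$ in time $O(N^{3d/4-\varepsilon})$. More generally, for fixed $\mu\in[1/2,1]$, none runs in time $O((m^{d/2}N^{d/4})^{1-\varepsilon})$ on the instances with $m=\Theta(N^\mu)$.

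*Proof.* Take $h=\lceil g^{2\mu-1}\rceil$ and pad the instances with terms of coefficient zero so that $N=\Theta(g^2)$. Then $m^{d/2}N^{d/4}=\Theta(g^{2t}h^t)$. Building and solving all the instances would take time $\tilde O(g^{t+2}+g^{3t-2t\varepsilon})$, contrary to the hypothesis. The first statement is the case $\mu=1$. □

### 5.2. *Size as importance*

**Theorem 4.** Let $d=4t\ge8$ and $\kappa=5t$. Detecting a $\kappa$-clique in a graph on $g$ vertices reduces, in time $\tilde O(g^2)$, to finding a largest subclass among $O(g^2)$ unweighted samples in $\mathbf R^d$. Hence, under the combinatorial clique hypothesis, no combinatorial algorithm finds a largest subclass in time $O(N^{5d/8-\varepsilon})$ for any $\varepsilon>0$.

*Proof.* Form $2t$ groups $(\xi_\nu,\eta_\nu,\zeta_\nu)$, with $\nu$ taken modulo $2t$ and $\xi_\nu$ opposite to $\zeta_{\nu+1}$. Divide the half-axes opposite to the $\eta_\nu$ into $t$ further groups of two. No group contains opposite half-axes, and two groups together contain at most one opposite pair.

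Put $L=2g$. The negative samples are the nonnegative integer vectors supported in one group and having sum $L+1$. A vector $q$ is free exactly when its sum over every group is at most $L$. Call it *tight* if all these sums equal $L$.

Let $\sigma_k$ be the sum of $q$ over the group containing the half-axis opposite to $k$. Define

$$B(q)=\Big(\sum_kq_k\Big)^2+\sum_kq_k(L-\sigma_k).$$

By the arrangement of the groups, the coefficient of $q_kq_l$ is zero when $k$ and $l$ are opposite, and at least one otherwise. Each $q_k$ has linear coefficient $L$. Thus $B$ is strictly increasing in every variable. It equals $(3tL)^2$ at every tight vector, and every free vector lies below a tight one. So the tight vectors are exactly its maximizers among the free vectors.

A tight vector encodes $5t$ vertices: all $\xi_\nu$ and $\eta_\nu$, and the first extent of each group of two. The last kind can also be read as $L$ minus the second extent. Every tuple in $[g]^\kappa$ occurs, and any two vertices can be read from half-axes that are not opposite. Define $\Phi$ as in Theorem 3, using the adjacency matrix, and put $f=2\kappa^2B+\Phi$. The maximum of $f$ over the free vectors determines $\omega^*$.

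Expand $\Phi$ by (7), and expand $B$ using

$$q_k=\sum_{\alpha=1}^L[q_k\ge\alpha],\qquad q_k^2=\sum_{\alpha=1}^L(2\alpha-1)[q_k\ge\alpha].$$

Up to a constant, this gives $f=\sum_pc_p[p\le q]$, where every $p$ is a nonzero point of $\mathbf R^d$. The coefficients $c_p$ are nonnegative integers with sum $O(g^2)$.

For each $p$, take $c_p$ distinct positive samples $\lambda p$ with $1<\lambda<1+1/(4L)$. Add two clusters of positive samples on the first axis, one on each side of the origin and within distance $1/4$ of it. Make each cluster more numerous than all the samples $\lambda p$ together.

The union of the two clusters is exclusive. A largest subclass must therefore meet both, and its hyper-rectangle contains the origin. Rounding its extents down gives a free vector $q$, and every sample $\lambda p$ in the subclass has $p\le q$. Conversely, for a free vector $q$, the hyper-rectangle with extents $q_k+1/2$ contains no negative sample. It contains both clusters and all samples $\lambda p$ with $p\le q$. The largest size is thus $\max f$ plus a known constant. □

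## 6. CONCLUSIONS

In every fixed dimension $d\ge3$, the most important subclass can be found polynomially faster than the maximal empty hyper-rectangles can be listed in the worst case. The exponent falls from $d$ to $(3d+1)/4$. For monotone polynomial importance and even $d\ge4$, this is within $1/4$ of the best exponent available to combinatorial algorithms under the combinatorial clique hypothesis.

The exact exponent for size alone is not determined here. The factor $K^{2d}$ makes ordered generation useful mainly for the first few subclasses, and reducing it is a second open problem. The results are asymptotic: the hidden factors grow quickly with $d$, and the method has not been tested experimentally.
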